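# THE POLAK–RIBIÈRE–POLYAK METHOD AND ITS DESCENT MODIFICATIONS CAN FAIL UNDER ALL SUFFICIENTLY ACCURATE LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using an attracting cycle of a rescaled iteration, a counterexample is constructed for a class of conjugate gradient methods, valid for all sufficiently accurate step lengths at once. The class contains the Polak–Ribière–Polyak, Hestenes–Stiefel and memoryless BFGS methods, the three-term method of Zhang *et al.* and the hybrid method of Babaie-Kafaki and Ghanbari, all without restart or truncation. For each $n\ge3$, there are a smooth function of $n$ variables with bounded level sets and an open set of starting points with the following property. For each method of the class there is $\sigma_0>0$ such that *every* sequence of steps satisfying the strong Wolfe curvature condition with parameter at most $\sigma_0$ keeps the gradients bounded away from zero. This happens although all directions are of sufficient descent and all line search functions are unimodal. The constant $\sigma_0$ is small and is not computed. Conversely, if the objective function has a bounded level set and is constant on no line segment, then the shortest Wolfe steps make the hybrid method globally convergent.

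**Mathematics Subject Classification.** 90C53, 90C26, 65K05.

**Keywords.** Unconstrained optimization, conjugate gradient method, strong Wolfe conditions, global convergence, counterexample.

## 1. Introduction

Many large-scale computational models lead to the unconstrained optimization problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

in which $f$ is continuously differentiable. Conjugate gradient (CG) methods are a standard choice for such problems because of their low memory requirement. They generate the iterates

$$x_{k+1}=x_k+\alpha_kd_k,\quad k=0,1,\ldots,\tag{1.2}$$

where $\alpha_k>0$ and $d_0=-g_0$. Throughout, $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$, and $\|.\|$ is the Euclidean norm. The method of Polak, Ribière [13] and Polyak [14] (PRP) uses

$$d_{k+1}=-g_{k+1}+\beta_k^{PRP}d_k,\qquad \beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}.\tag{1.3}$$

The step length is commonly required to fulfill the strong Wolfe conditions

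$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{1.4}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\tag{1.5}$$

with $0<\delta<\sigma<1$. The smaller $\sigma$ is, the more accurate the line search.

Since (1.3) may point uphill, a number of descent modifications have been designed which coincide with (1.3) under the exact line search. Among them are the DPRP method of Yu *et al.* [19] and the method of Zhang *et al.* [20] (ZZL), with

$$d_{k+1}^{ZZL}=-g_{k+1}+\beta_k^{PRP}d_k-\frac{g_{k+1}^Td_k}{\|g_k\|^2}y_k.\tag{1.6}$$

The hybrid method HCPRP of Babaie-Kafaki and Ghanbari [2] uses (1.6) when $g_{k+1}^Ty_k<0$. Otherwise, for a constant $\mu>\frac14$, it uses

$$d_{k+1}^{CPRP}=-g_{k+1}+\left(\beta_k^{PRP}-\mu\frac{\max\{g_{k+1}^Td_k,0\}}{\|g_k\|^4}\frac{(g_{k+1}^Ty_k)^2}{\|g_{k+1}\|^2}\right)d_k.\tag{1.7}$$

Its convergence under the Wolfe conditions is stated in Theorem 2.3 of [2], with the additional hypothesis $\inf_k\alpha_k>0$.

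Some additional hypothesis is known to be needed. Powell [16] showed that PRP with exact line searches may cycle near nonstationary points. In three variables, this may happen even if each step goes to the first local minimizer. Dai [3] gave an example with Wolfe steps. Recently, Diao [6] gave examples in the plane for arbitrary strong Wolfe constants and a broad class of methods. Related examples for the BFGS method are due to Mascarenhas [12] and Dai [4]. On the positive side, convergence has been obtained by truncating the CG parameter [7, 9], or by replacing the Wolfe conditions with other acceptance rules [2, 8, 20].

To our knowledge, the counterexamples just mentioned control only a prescribed sequence of steps. However, at each iteration, conditions (1.4) and (1.5) admit at least an interval of steps. So, it has remained possible that failure is caused by an unlucky choice, and that a better line search, or a random one, always gives convergence. Failure for all admissible steps was established by Asl and Overton [1] for the gradient method, but on a nonsmooth function.

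Here, we show that no sufficiently accurate line search can repair these methods. We construct one $C^\infty$ function of three variables with bounded level sets, and one open set of starting points, on which PRP, ZZL, HCPRP and many related methods fail for **all** step sequences satisfying (1.5), provided that $\sigma$ is small enough. The result applies equally to deterministic and randomized line searches, and to those with full knowledge of $f$. The idea of a symmetric cycle that collapses geometrically onto a segment comes from Powell [16] (see also [3, 12]). The new ingredient is a cycle that attracts nearby iterations and has only unimodal line search functions.

In Section 2, the class of methods is defined and a reduced iteration is derived. The cycle is constructed in Section 3. The main theorem and a complementary convergence result are proved in Section 4, and Section 5 concludes.

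## 2. A class of modified Polak–Ribière–Polyak methods

Consider the normalized slopes at the two ends of a step,

$$m_k=-\frac{g_k^Td_k}{\|g_k\|^2},\qquad \zeta_k=\frac{g_{k+1}^Td_k}{\|g_k\|^2}.$$

For PRP with the exact line search, $m_k=1$ and $\zeta_k=0$. We deal with the methods whose deviation from PRP is controlled by the deviation from these values.

**Definition 2.1.** A method is *of PRP type* if $d_0=-g_0$,

$$d_{k+1}=-g_{k+1}+\left(\beta_k^{PRP}+\frac{\xi_k}{\|g_k\|^2}\right)d_k+\eta_ky_k,\tag{2.1}$$

and for each $M\ge1$ there is a constant $C$ such that

$$|\xi_k|\le C(|\zeta_k|+|m_k-1|),\qquad|\eta_k|\le C|\zeta_k|,\tag{2.2}$$

whenever $|m_k-1|\le\frac12$, $|\zeta_k|\le\frac14$, and the numbers $\|g_k\|$, $\|g_{k+1}\|$, $\|g_{k+1}\|^{-1}$, $\|x_{k+1}-x_k\|$ are at most $M$.

Since $d_k^Ty_k=(m_k+\zeta_k)\|g_k\|^2$, the following methods are of PRP type. In the table, $\mu$ is a fixed parameter.

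| Method | $\xi_k$ | $\eta_k$ |
|---|---|---|
| PRP | $0$ | $0$ |
| ZZL | $0$ | $-\zeta_k$ |
| CPRP | $-\mu\max\{\zeta_k,0\}(g_{k+1}^Ty_k)^2/\Vert g_{k+1}\Vert^2$ | $0$ |
| DPRP [19] | $-\mu\zeta_k\Vert y_k\Vert^2$ | $0$ |
| Liu–Storey [11] | $(m_k^{-1}-1)g_{k+1}^Ty_k$ | $0$ |
| Hestenes–Stiefel [10] | $\xi_k^{HS}=((m_k+\zeta_k)^{-1}-1)g_{k+1}^Ty_k$ | $0$ |
| Dai–Liao [5], untruncated | $\xi_k^{HS}-\mu\alpha_k\Vert g_k\Vert^2\zeta_k/(m_k+\zeta_k)$ | $0$ |
| Hager–Zhang [9], untruncated | $\xi_k^{HZ}=\xi_k^{HS}-2\zeta_k\Vert y_k\Vert^2/(m_k+\zeta_k)^2$ | $0$ |
| Self-scaling memoryless BFGS [18] | $\xi_k^{HZ}$ | $\zeta_k/(m_k+\zeta_k)$ |

For the Dai–Liao method, note that $\alpha_k\|g_k\|^2=-g_k^T(x_{k+1}-x_k)/m_k\le2M^2$. The memoryless BFGS direction has been divided by its positive scaling factor, which does not change the admissible iterates. Switching among finitely many methods of PRP type again gives a method of PRP type. In particular, HCPRP is of PRP type.

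Next, we rescale the iteration. Let $n=3$, write $x=(t,z)\in\mathbb R\times\mathbb R^2$, and put $\hat w=w/\|w\|^2$ for any nonzero vector $w$. Define

$$D_k=\frac{d_k}{\|g_k\|^2}=(L_k,V_k),\qquad Z_k(t)=L_kz_k+(t-t_k)V_k.$$

If $L_k\ne0$, then the search line consists of the points $(t,Z_k(t)/L_k)$. From (2.1) we have $D_{k+1}=\vartheta_kD_k+(\lambda_k,w_k)$, where

$$\vartheta_k=1-g_k^T\hat g_{k+1}+\frac{\xi_k}{\|g_{k+1}\|^2},\qquad(\lambda_k,w_k)=-\hat g_{k+1}+\frac{\eta_ky_k}{\|g_{k+1}\|^2}.\tag{2.3}$$

Since $x_{k+1}$ lies on the search line, $Z_k(t)=L_kz_{k+1}+(t-t_{k+1})V_k$. Hence,

$$L_{k+1}=\vartheta_kL_k+\lambda_k,\qquad Z_{k+1}(t)=\vartheta_kZ_k(t)+\lambda_kz_{k+1}+(t-t_{k+1})w_k.\tag{2.4}$$

Near the cycle, our objective function will be $z^T\gamma(t)$, for a smooth curve $\gamma$ in $\mathbb R^2$. For an affine map $Z:\mathbb R\to\mathbb R^2$, let

$$\psi_Z(t)=Z(t)^T\gamma(t).$$

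Along the search line, the derivative of $z^T\gamma(t)$ in the direction $D_k$ is exactly $\psi_{Z_k}'(t)$. If the line search is exact and the terms of order $1/L_k$ are dropped, then (2.4) becomes the *reduced step* $(s,Z)\mapsto(s^+,Z^+)$ defined by

$$\psi_Z'(s^+)=0,\qquad Z^+(t)=\theta(s,s^+)Z(t)-(t-s^+)\hat\gamma(s^+),\tag{2.5}$$

where $\theta(s,s^+)=1-\gamma(s)^T\hat\gamma(s^+)$. Near a simple zero of $\psi_Z'$ at which $\gamma\neq0$, this is a smooth map on a space of dimension five. The dropped terms are estimated in Section 4.

## 3. An attracting cycle of the reduced iteration

Let $S=\mathrm{diag}(1,-1)$ and $(\mathcal RZ)(t)=-SZ(-t)$. We look for a curve satisfying $\gamma(-t)=S\gamma(t)$. In this case $\psi_{\mathcal RZ}'(t)=\psi_Z'(-t)$, and (2.5) commutes with the reflection $(s,Z)\mapsto(-s,\mathcal RZ)$. The cycle will visit the points

$$s_0=-1,\quad s_1=a,\quad s_2=1,\quad s_3=-a,$$

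leaving them in the directions $e_0=e_1=1$ and $e_2=e_3=-1$. Indices of the cycle are read modulo 4.

The construction has two small parameters, $\omega$ and $b=1-a$, and a parameter $X$ near 1. We use the abbreviation $[u,v]=(u,\sqrt\omega\,v)$. Thus, if $Z=[u,v]$ and $\gamma=(p,q/\sqrt\omega)$, then $\psi_Z=up+vq$. We prescribe

$$\gamma(a)=P=(X,1/\sqrt\omega),\qquad\gamma(1)=Q=(1,\tfrac43\sqrt\omega).$$

With $\theta_j=\theta(s_j,s_{j+1})$, we get $\theta_2=\theta_0$, $\theta_3=\theta_1$, and

$$\theta_0=1+\frac{\omega(\frac43-X)}{1+\omega X^2},\quad\theta_1=1-\frac{X+\frac43}{1+\frac{16}9\omega},\quad\hat P=\frac{[\omega X,1]}{1+\omega X^2},\quad\hat Q=\frac{[1,\frac43]}{1+\frac{16}9\omega}.$$

The affine maps $Y_j=[u_j,v_j]$ of the cycle are defined by $Y_{j+2}=\mathcal RY_j$ and

$$Y_1=\theta_0Y_0-(t-a)\hat P,\qquad Y_2=\theta_1Y_1-(t-1)\hat Q.\tag{3.1}$$

Put $\ell=-\theta_0\theta_1$, which is near $\frac43$. Since $\mathcal R^2$ is the identity, these equations have the unique solution

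$$Y_0=\frac{\ell-\mathcal R}{\ell^2-1}\left((1-t)\hat Q-\theta_1(t-a)\hat P\right).$$

The coordinates $u_j,v_j$ are smooth in $(\omega,b,X)$ on a full neighborhood of $(0,0,1)$. We determine $X$ from the equation

$$Y_1(a)^TP-Y_1(1)^TQ=b\omega^2.\tag{3.2}$$

Its left-hand side is $Xu_1(a)+v_1(a)-u_1(1)-\frac43\omega v_1(1)$. At $\omega=b=0$ we have $\ell=X+\frac13$ and

$$(u_1(1),v_1(1))=\frac2{\ell^2-1}(1,X-1),$$

so the left-hand side equals $4(X-1)/(\ell^2-1)$. By the implicit function theorem, (3.2) has a smooth solution $X=X(\omega,b)$ with $X(0,0)=1$. At $\omega=b=0$ we then have

$$u_0=u_1=3-\tfrac37t,\qquad v_0=0,\qquad v_1=1-t.\tag{3.3}$$

Near $a$ and near $1$, the curve will be $\gamma_1$ and $\gamma_2$ respectively, where $\gamma_i=(p_i,q_i/\sqrt\omega)$ and

$$\begin{aligned}
p_1(t)&=X+c_1(t-a)+\frac{29}{288}(t-a)^2,&q_1(t)&=1+\frac12(t-a),\\
p_2(t)&=1+c_2(t-1)+\frac{63}{64\,\omega}(t-1)^2,&q_2(t)&=\frac43\omega-\frac34(t-1).
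\end{aligned}\tag{3.4}$$

The numbers $c_1,c_2$ are chosen so that $(Y_0^T\gamma_1)'(a)=(Y_1^T\gamma_2)'(1)=0$, that is,

$$Xu_0'+c_1u_0(a)+v_0'+\tfrac12v_0(a)=0,\qquad u_1'+c_2u_1(1)+\tfrac43\omega v_1'-\tfrac34v_1(1)=0.$$

They are smooth in $(\omega,b)$ and, by (3.3), both equal $\frac16$ at $\omega=b=0$.

Let $\mathcal H$ consist of two reduced steps followed by the reflection. In these steps, the curve is taken to be $S\gamma_2(-t)$ at the starting point, $\gamma_1$ at the first new point, and $\gamma_2$ at the second. By construction, $(-1,Y_0)$ is a fixed point of $\mathcal H$. The following lemma is the source of the stability.

**Lemma 3.1.** *For all sufficiently small $\omega>0$ and $b\ge0$, we have $(Y_0^T\gamma_1)''(a)>0$ and $(Y_1^T\gamma_2)''(1)>0$, and the Jacobian of $\mathcal H$ at $(-1,Y_0)$ has spectral radius less than one.*

*Proof.* Write the starting point as $-1-\omega\tau$ and the starting map as $[u,v]$. We have $\gamma_2(1+\omega\tau)=[\tilde p(\tau),\tilde q(\tau)]$, where

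$$\tilde p(\tau)=1+\omega\left(c_2\tau+\tfrac{63}{64}\tau^2\right),\qquad\tilde q(\tau)=\tfrac43-\tfrac34\tau.$$

The first step ends at the solution $s$ near $a$ of

$$(up_1+vq_1)'(s)=0.\tag{3.5}$$

With $p_1,q_1$ evaluated at $s$, it produces

$$[u^*,v^*]=\left(1-\omega\frac{\tilde p(\tau)p_1-\tilde q(\tau)q_1}{\omega p_1^2+q_1^2}\right)[u,v]-(t-s)\frac{[\omega p_1,q_1]}{\omega p_1^2+q_1^2}.$$

The second step ends at $t^+=1+\omega\tau^+$. With $\tilde p,\tilde q$ now evaluated at $\tau^+$, it is described by

$$(u^*)'\tilde p+u^*(t^+)\left(c_2+\tfrac{63}{32}\tau^+\right)+\omega(v^*)'\tilde q-\tfrac34v^*(t^+)=0,\tag{3.6}$$

$$[u^{**},v^{**}]=\left(1-\frac{p_1\tilde p+q_1\tilde q}{\tilde p^2+\omega\tilde q^2}\right)[u^*,v^*]-(t-t^+)\frac{[\tilde p,\tilde q]}{\tilde p^2+\omega\tilde q^2}.$$

In these coordinates, $\mathcal H(\tau,u,v)=(\tau^+,-u^{**}(-t),v^{**}(-t))$.

All these formulas, read in the coordinates $(\tau,u,v)$, are smooth at $\omega=b=0$. There, at the fixed point, the derivatives of (3.5) in $s$ and of (3.6) in $\tau^+$ are

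$$-\frac17+\frac{18}7\cdot\frac{29}{144}=\frac38\qquad\text{and}\qquad\frac{18}7\cdot\frac{63}{32}=\frac{81}{16}.$$

This proves the two inequalities. It also shows that the Jacobian in the coordinates $(\tau,u,v)$ is continuous at $\omega=b=0$. So, it suffices to compute its spectrum there.

For $\omega=b=0$, the map does not depend on $\tau$, which gives one zero eigenvalue. The remaining formulas are

$$u^*=u,\quad v^*=v-\frac{t-s}{q_1(s)},\quad u^{**}=-\Theta u+1-t,\quad v^{**}=-\Theta v^*+(1-t)\tilde q(\tau^+),$$

where $\Theta=p_1(s)+q_1(s)\tilde q(\tau^+)-1$ equals $\frac43$ at the fixed point. Denote first variations by a dot, and write

$$\dot u=Au_0(-t)+Bu_0(t),\qquad\dot v=C+E(t-1).$$

Then $\dot u'+\frac16\dot u(1)=A$ and $\dot v^*=\dot v+\dot s+\frac12(t-1)\dot s$. Hence, (3.5) and (3.6) give

$$A+E+\tfrac12C+\tfrac38\dot s=0,\qquad A-\tfrac34(C+\dot s)+\tfrac{81}{16}\dot\tau^+=0.$$

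Moreover,

$$\dot\Theta=\tfrac56\dot s-\tfrac34\dot\tau^+,\qquad\dot u^{**}=-\tfrac43\dot u-\dot\Theta u_0,\qquad\dot v^{**}=-\tfrac43(\dot v+\dot s)-\tfrac16(1-t)\dot s.$$

After the reflection, the new coefficients are

$$A^+=\tfrac43B+\dot\Theta,\quad B^+=\tfrac43A,\quad C^+=-\tfrac43C+\tfrac83E-\tfrac53\dot s,\quad E^+=\tfrac43E-\tfrac16\dot s.$$

Eliminating $\dot s$ and $\dot\tau^+$, we find that $(A,B,C,E)^T$ is multiplied by

$$J=\frac1{27}\begin{pmatrix}-48&36&-29&-52\\36&0&0&0\\120&0&24&192\\12&0&6&48\end{pmatrix}.$$

Finally,

$$\begin{aligned}\det(\lambda I-J)&=\lambda\left(\left(\lambda^2+\tfrac{16}9\lambda-\tfrac{16}9\right)\left(\lambda-\tfrac83\right)+\tfrac{152}{27}\lambda-\tfrac{320}{81}\right)\\&=\lambda\left(\lambda-\tfrac89\right)\left(\lambda^2-\tfrac89\right).\end{aligned}$$

All the roots have modulus less than one. □

Now, we join the pieces (3.4) in such a way that the line search has no other stationary point to choose. Let $\psi_j=\psi_{Y_j}$, and let $I_j$ be the closed interval with endpoints $s_j$ and $e_j$.

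**Lemma 3.2.** *There exist $\omega,b>0$ and a $C^\infty$ curve $\gamma$, with compact support in $(-2,2)$ and $\gamma(s_j)\ne0$ for all $j$, such that:*

1. *the only zero of $\psi_j'$ in $I_j$ is $s_{j+1}$, and $e_j\psi_j''(s_{j+1})>0$;*
2. *the reduced step $\mathcal F_j$ defined by this zero maps $(s_j,Y_j)$ to $(s_{j+1},Y_{j+1})$, and $e_je_{j+1}\theta_j>1$;*
3. *the Jacobian of $\mathcal F_3\circ\mathcal F_2\circ\mathcal F_1\circ\mathcal F_0$ at $(s_0,Y_0)$ has spectral radius less than one.*

*Proof.* We first construct a continuous, piecewise smooth curve $\gamma^\flat$ on $[-a,1]$. Put $\psi_j^\flat=Y_j^T\gamma^\flat$.

On $[-a,a]$, let $\gamma^\flat(t)=(X,t/(a\sqrt\omega))$. Then $\psi_0^\flat=Xu_0+v_0t/a$. By (3.3), its derivative tends uniformly to $-\frac37$ as $(\omega,b)\to0$. So, using the symmetry, for small parameters we have

$$(\psi_0^\flat)'<0,\quad(\psi_2^\flat)'<0\qquad\text{on }[-a,a].\tag{3.7}$$

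Let $\nu=\hat P^TQ=\omega(X+\frac43)/(1+\omega X^2)$. Fix $\omega\in(0,\frac12)$ so small that, for all small $b\ge0$, Lemma 3.1 and (3.7) hold, $u_1>0$ on $[a,1]$, and

$$\theta_0>1,\qquad-2<\theta_1<-1,\qquad2\omega<\nu<1.$$

In the rest of the proof, constants may depend on $\omega$.

On $[a,1]$, write $t=a+b\rho$ with $0\le\rho\le1$. Let $\Gamma(\rho)$ be the point of the segment from $P$ to $Q$ for which

$$\hat P^T\Gamma(\rho)=\frac{\nu}{\nu+(1-\nu)\rho}.$$

As $\rho$ increases, $\Gamma$ moves monotonically from $P$ to $Q$, and $\hat Q^T\Gamma$ decreases from $1-\theta_1$ to $1$. Therefore,

$$\frac d{d\rho}\left(\rho\,\hat P^T\Gamma\right)\ge\nu^2,\qquad\frac d{d\rho}\left((1-\rho)\hat Q^T\Gamma\right)\le-1.\tag{3.8}$$

Set $\gamma^\flat(t)=\Gamma(\rho)+(h(\rho),0)$, where

$$h(\rho)=\frac{Y_1(a)^TP-b\omega^2\rho-Y_1(t)^T\Gamma(\rho)}{u_1(t)}.$$

We have $h(0)=0$, and $h(1)=0$ by (3.2). The function $h$ is smooth in $(\rho,b)$. It vanishes identically for $b=0$, because then $Y_1(1)^T(P-Q)=0$. So, $h$ and $dh/d\rho$ are $O(b)$. By the definition of $h$, (3.1) and (3.8), for small $b>0$ we get on $[a,1]$

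$$\begin{aligned}(\psi_1^\flat)'&=-\omega^2<0,\\ \theta_0(\psi_0^\flat)'&\ge-\omega^2+\nu^2+O(b)>0,\\(\psi_2^\flat)'&\le2\omega^2-1+O(b)<0.\end{aligned}\tag{3.9}$$

The pieces (3.4) have compatible slopes. Indeed, (3.1) gives

$$\begin{aligned}(Y_1^T\gamma_1)'(a)&=-1,&(Y_2^T\gamma_1)'(a)&=-1+b\,\hat Q^T\gamma_1'(a)<0,\\(Y_2^T\gamma_2)'(1)&=-1,&\theta_0(Y_0^T\gamma_2)'(1)&=\nu+b\,\hat P^T\gamma_2'(1)>0,\end{aligned}\tag{3.10}$$

for small $b$. Fix such a $b>0$.

It remains to insert these pieces. For small $\iota>0$, take a smooth nonincreasing function $\chi$ on $[0,\infty)$ which equals 1 near 0, vanishes beyond $\iota$, and satisfies $|\rho\chi'(\rho)|\le\iota$. Such a function exists since $\int_0^\iota d\rho/\rho=\infty$. On both sides of $s_1=a$, and on the left of $s_2=1$, put

$$\gamma=\gamma^\flat+\chi(|t-s_i|)(\gamma_i-\gamma^\flat),\qquad i=1,2.$$

Elsewhere on $[0,1]$, put $\gamma=\gamma^\flat$. Near $s_i$ we have

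$$\psi_j'=(1-\chi)(\psi_j^\flat)'+\chi\,(Y_j^T\gamma_i)'+\mathrm{sign}(t-s_i)\,\chi'\,(Y_j^T\gamma_i-\psi_j^\flat).\tag{3.11}$$

The last term is $O(\iota)$, since $\gamma_i(s_i)=\gamma^\flat(s_i)$. Hence, for $j\ne i-1$, the strict signs in (3.7) and (3.9) are preserved for small $\iota$, by (3.10).

For $j=i-1$, the function $Y_j^T\gamma_i$ has a nondegenerate minimum at $s_i$. Also, $\psi_j^\flat$ grows away from $s_i$ with nonzero one-sided slopes. So, $Y_j^T\gamma_i<\psi_j^\flat$ for $t\neq s_i$ close to $s_i$. The last term of (3.11) is then zero or has the sign of $t-s_i$, and the sum of the first two terms has strictly this sign.

Continue $\gamma$ by $\gamma_2$ just to the right of 1, cut it off smoothly before 2, and extend it by $\gamma(-t)=S\gamma(t)$. Since $\psi_{j+2}'(t)=\psi_j'(-t)$, the signs obtained prove statement 1. Statement 2 follows from (3.1) and the choice of $\omega$. The map in statement 3 is $\mathcal H\circ\mathcal H$, so Lemma 3.1 completes the proof. □

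## 4. Failure for all sufficiently accurate steps

We fix the cycle of Lemma 3.2 and choose neighborhoods of its states.

Take $r\in(0,1)$ so small that statement 1 of the lemma remains true on $I_j^r$, the interval $I_j$ enlarged by $r$ at both ends. For $Z$ near $Y_j$, let $s^+(Z)$ be the zero of $\psi_Z'$ near $s_{j+1}$. The quotient $\psi_Z'(t)/(t-s^+(Z))$ extends continuously in $(t,Z)$. Therefore, there is $c>0$ such that, for $Z$ near $Y_j$,

$$e_j\frac{\psi_Z'(t)}{t-s^+(Z)}\ge c,\qquad\forall t\in I_j^r.\tag{4.1}$$

Let $J_j$ be the Jacobian of $\mathcal F_j$ at $(s_j,Y_j)$. Choose $\varrho\in(0,1)$ with $\varrho^4$ greater than the spectral radius of $J_3J_2J_1J_0$, and define the norms

$$|w|_j=\|w\|+\sum_{i\ge1}\varrho^{-i}\|J_{j+i-1}\cdots J_jw\|.$$

They satisfy $|J_jw|_{j+1}\le\varrho|w|_j$. Let $\mathcal B_j$ be the closed ball about $(s_j,Y_j)$ in the norm $|.|_j$, all four balls having the same radius. If the radius is small, then

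$$\mathcal F_j(\mathcal B_j)\subset\operatorname{int}\mathcal B_{j+1}.\tag{4.2}$$

We may also assume that, throughout $\mathcal B_j$, inequality (4.1) holds, $\gamma(s)$ and $\gamma(s^+)$ are nonzero, and

$$|s-s_j|\le\frac r4,\qquad|s^+-s_{j+1}|\le\frac r4,\qquad e_je_{j+1}\theta(s,s^+)\ge1+2\kappa,\tag{4.3}$$

for a constant $\kappa>0$.

The objective function uses three fixed $C^\infty$ functions.

- The function $W(t)\ge0$ vanishes for $|t|\le1+\frac r2$ and is constant for $t\le-5$. It satisfies $tW'(t)\ge0$ everywhere, and $|W'|\ge1$ on $[-4,-1-r]\cup[1+r,\infty)$.
- The function $\chi_0(t)$ equals 1 for $t\le-4$ and 0 for $t\ge-3$.
- The function $N(x)$ is a nondecreasing function of $\|x\|$. It vanishes for $\|x\|\le10$ and equals $\|x\|^2$ for large $\|x\|$.

For a small $\varepsilon>0$, put

$$\bar D=(1/\varepsilon,\ \theta_0Y_0'),\qquad\bar g=-\frac{\bar D}{\|\bar D\|^2},\qquad\bar x=(-6,\ \varepsilon\theta_0Y_0(-6)),$$

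and define

$$f(x)=z^T\gamma(t)+W(t)+\chi_0(t)\,\bar g^Tx+N(x).\tag{4.4}$$

This function is $C^\infty$. Its level sets are bounded, because $N$ grows quadratically and the other terms are bounded below by a function of linear growth. In particular, Assumption 2.2 of [2] holds.

Let $U$ be the open ball of radius $\varepsilon^2$ about $\bar x$. For $x_0\in U$ we have

$$g_0=\bar g=O(\varepsilon),\qquad D_0=\bar D,\qquad Z_0=\theta_0Y_0+O(\varepsilon).\tag{4.5}$$

Here and below, estimates for affine maps refer to their coefficients. We put $s^+(Z_0)=s^+(Z_0/\theta_0)$. Since $\theta_0>1$, inequality (4.1) also holds for $Z_0$, with $j=0$.

For $k\ge1$, we shall maintain the conditions

$$(t_k,Z_k)\in\mathcal B_k,\qquad e_kL_k\ge\frac1{2\varepsilon}.\tag{4.6}$$

The following lemma describes the slope along the whole search ray.

**Lemma 4.1.** *Let $\varepsilon$ be sufficiently small. Suppose that $k=0$ and $x_0\in U$, or that $k\ge1$ and (4.6) holds. Let $x=(t,z)$ be any point of the ray $\{x_k+\alpha d_k:\alpha\ge0\}$. Then $\nabla f(x)^TD_k$ has the sign of $L_k(t-s^+(Z_k))$, and*

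$$|\nabla f(x)^TD_k|\ge\begin{cases}c\,|t-s^+(Z_k)|,&|t|\le1+r,\\ \frac12\varepsilon|L_k|,&|t|>1+r.\end{cases}$$

*Proof.* We have

$$\nabla f(x)^TD_k=\psi_{Z_k}'(t)+L_kW'(t)+\left(L_k\chi_0'(t)\,\bar g^Tx+\chi_0(t)\,\bar g^TD_k\right)+\nabla N(x)^TD_k.$$

The ray starts in the ball of radius 10, so the last term is nonnegative. It vanishes for $|t|\le7$, since there $z=O(\varepsilon)$. The points of the ray with $|t|>7$ satisfy $L_kt>0$. Hence, the last term can only strengthen the assertions, and we disregard it.

If $|t|\le1+r$, then $t\in I_k^r$ and the third term vanishes. The first term is controlled by (4.1). The second is nonzero only if $|t|>1+\frac r2$. In that case it has the sign of $L_kt$, which is the sign of $L_k(t-s^+(Z_k))$.

If $t>1+r$ or $-4\le t<-1-r$, then the second term has the sign of $L_kt$ and modulus at least $|L_k|$. The first and third terms are $O(\varepsilon|L_k|)$.

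If $t<-4$, then the first term vanishes, and the second is zero or has the sign of $L_kt$. The third equals $\bar g^TD_k=-\varepsilon L_k(1+O(\varepsilon^2))$. □

We are now in a position to establish the main result.

**Theorem 4.2.** *For each $n\ge3$, there exist $f\in C^\infty(\mathbb R^n)$ with bounded level sets and a nonempty open set $U\subset\mathbb R^n$ with the following property. For each method of PRP type there is $\sigma_0>0$ such that, for every $x_0\in U$ and every sequence of positive step lengths satisfying (1.5) with $0\le\sigma\le\sigma_0$,*

$$\inf_{k\ge0}\|g_k\|>0.$$

*Moreover, along every such sequence:*

1. *$g_k^Td_k\le-\frac12\|g_k\|^2$ for all $k$;*
2. *the function $\alpha\mapsto f(x_k+\alpha d_k)$ has exactly one stationary point in $[0,\infty)$, which is its global minimizer there;*
3. *$\alpha_k$ tends to zero at least geometrically.*

*Proof.* First let $n=3$, with $f$ and $U$ as above. Call a quantity *small* if it is bounded by $C_0\varepsilon+C_1\sigma$. Here $C_0$ may depend only on the objects fixed before $\varepsilon$, while $C_1$ may also depend on the method. Neither may depend on $k$ or on the steps. We shall choose $\varepsilon$ according to $C_0$, and then $\sigma_0<\frac18$ according to $C_1$. So, $f$ and $U$ do not depend on the method.

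We prove by induction that (4.6) holds for all $k\ge1$, and that $|m_k-1|\le C_2\sigma\le\frac12$ for all $k\geq0$, where $C_2$ depends on the method. Note that $m_0=1$. Assume the assertions up to the index $k\ge0$.

By (1.5),

$$|g_{k+1}^TD_k|=|\zeta_k|\le2\sigma<\tfrac14\le\tfrac12\varepsilon|L_k|.$$

Therefore, whichever step is chosen, Lemma 4.1 gives

$$|t_{k+1}-s^+(Z_k)|\le\frac{2\sigma}c.\tag{4.7}$$

Also, $z_{k+1}=Z_k(t_{k+1})/L_k=O(\varepsilon)$. For small $\varepsilon$ and $\sigma$, it follows that $f(x)=z^T\gamma(t)$ near $x_{k+1}$, and so

$$g_{k+1}=(0,\gamma(t_{k+1}))+O(\varepsilon).\tag{4.8}$$

The same formula holds for $g_k$ if $k\ge1$. Thus, the conditions of Definition 2.1 are satisfied with an $M$ that depends only on the fixed objects.

In particular, $\xi_k$ is bounded and $\eta_k=O(\sigma)$, with constants independent of $C_2$. From (2.1),

$$m_{k+1}-1=-\frac{(g_{k+1}^Ty_k+\xi_k)\zeta_k+\eta_kg_{k+1}^Ty_k}{\|g_{k+1}\|^2}.$$

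This gives $|m_{k+1}-1|\le C_2\sigma$ for a suitable fixed $C_2$. By (2.2) and the induction hypothesis, we also have $\xi_k=O(\sigma)$.

Suppose that $k\ge1$. By (2.3), (4.7) and (4.8), the quantities

$$\vartheta_k-\theta(t_k,s^+(Z_k)),\qquad\lambda_k,\qquad w_k+\hat\gamma(s^+(Z_k))$$

are small. Comparing (2.4) with (2.5), we see that $(t_{k+1},Z_{k+1})-\mathcal F_k(t_k,Z_k)$ is small. By (4.2) and compactness, for small enough $\varepsilon$ and $\sigma_0$ we get $(t_{k+1},Z_{k+1})\in\mathcal B_{k+1}$. From (2.4) and (4.3) we also get

$$e_{k+1}L_{k+1}\ge(1+\kappa)\,e_kL_k.\tag{4.9}$$

Suppose that $k=0$. By (2.3), (4.5), (4.7) and (4.8), the quantities $t_1-a$, $\vartheta_0-1$, $\lambda_0$ and $w_0+\hat P$ are small. So, $Z_1$ differs by a small quantity from $\theta_0Y_0-(t-a)\hat P=Y_1$, and $L_1=\vartheta_0/\varepsilon+\lambda_0\ge1/(2\varepsilon)$. This completes the induction.

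Now, $g_0\ne0$ and $\|g_k\|\ge1/M$ for all $k\ge1$, which is the main assertion. Statement 1 is the inequality $m_k\ge\frac12$. Statement 2 follows from statement 1 and Lemma 4.1. Statement 3 follows from (4.9), since

$$\alpha_k=\frac{|t_{k+1}-t_k|}{\|g_k\|^2|L_k|}.$$

For $n>3$, pad $\bar x$ and $\bar g$ with zeros, and let the additional variables enter (4.4) only through $N$. Lemma 4.1 is unchanged. Inductively, $N$ vanishes near each iterate. So, the additional components of $g_k$ and $d_k$ are zero, and the same proof applies. □

The theorem is not vacuous. At each iteration $d_k$ is a descent direction and $f$ is bounded below, so strong Wolfe steps exist for all $0<\delta<\sigma\le\sigma_0$. For HCPRP, the two branches (1.7) and (1.6) are used alternately, and no choice of these steps fulfills the hypothesis $\inf_k\alpha_k>0$ of Theorem 2.3 of [2]. Condition (1.4) was not used, so nonmonotone line searches satisfying (1.5) are covered as well. By statement 2, so is every usual version of the exact line search.

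The restriction $n\ge3$ is necessary. In the plane, under exact line searches, the PRP and DFP directions are both downhill and orthogonal to $y_k$. So, starting from $d_0=-g_0$, the two methods have the same iterates. Powell [17] proved that, for a $C^2$ function of two variables with bounded level sets, the DFP gradients are not bounded away from zero if each line search finds the first local minimizer.

The function (4.4) is constant on a segment of the $t$-axis. The next theorem shows that this feature cannot be avoided either. Its proof adapts Powell's observation [15] that PRP converges under exact line searches when the steps $x_{k+1}-x_k$ tend to zero.

**Theorem 4.3.** *Suppose that $f$ is continuously differentiable, that $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded, and that $f$ is constant on no nondegenerate segment in $\Omega$. Let $0<\delta<\sigma<1$. In the HCPRP method, let $\alpha_k$ be the smallest positive solution of*

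$$\nabla f(x_k+\alpha d_k)^Td_k=\sigma g_k^Td_k.$$

*Then (1.4) and (1.5) hold, and either some $g_k$ is zero or $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Assume that no gradient is zero. If $d_k$ is a descent direction, then $\alpha_k$ exists since $f$ is bounded below. On $[0,\alpha_k]$ the slope is at most $\sigma g_k^Td_k$. So, $f$ decreases along the whole step, and (1.4) and (1.5) hold.

Since $g_{k+1}^Td_k<0$, formula (1.7) reduces to (1.3). Hence, in both branches,

$$g_{k+1}^Td_{k+1}\le-\|g_{k+1}\|^2,\qquad\|d_{k+1}\|\le\|g_{k+1}\|+2\frac{\|g_{k+1}\|\,\|y_k\|}{\|g_k\|^2}\|d_k\|.\tag{4.10}$$

In particular, the iteration is well defined.

The values $f(x_k)$ converge to a limit $f^*$. If $\|x_{k+1}-x_k\|$ did not tend to zero, then a subsequence of the segments $[x_k,x_{k+1}]$ would converge to a nondegenerate segment in $\Omega$ on which $f=f^*$. This is excluded. By uniform continuity of $\nabla f$ on $\Omega$, we get $y_k\to0$.

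Suppose that $\|g_k\|\ge\epsilon>0$ for all $k$. Then (4.10) shows that $\{d_k\}$ is bounded, and so $y_k^Td_k\to0$. However, $y_k^Td_k=(1-\sigma)|g_k^Td_k|\ge(1-\sigma)\epsilon^2$, which is a contradiction. □

A real analytic function that is constant on a segment is constant on the whole line through it. So, Theorem 4.3 applies to all real analytic functions with bounded level sets, and "$C^\infty$" cannot be replaced by "real analytic" in Theorem 4.2.

## 5. Conclusions

A smooth function with bounded level sets has been constructed, in three or more variables, on which every method of PRP type fails from an open set of starting points, for all sufficiently accurate step lengths. Sufficient descent, the automatic restart feature and unimodality of the line search functions do not prevent the failure. Consequently, a convergence guarantee for all smooth functions with bounded level sets requires either leaving this class, as the truncations of [7, 9] do, or allowing inaccurate steps. For HCPRP, the shortest Wolfe steps have been shown to suffice when the level set is bounded and the objective function is constant on no segment.

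The tolerance $\sigma_0$ comes from continuity arguments, and no numerical value is claimed for it. Whether failure can be forced for all steps at a customary value such as $\sigma=0.1$, or for all steps satisfying the weak Wolfe conditions, is not decided here.

## References

[1] A. Asl and M.L. Overton, Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions. *Optim. Methods Softw.* **35** (2020) 223–242.

[2] S. Babaie-Kafaki and R. Ghanbari, A descent hybrid modification of the Polak–Ribière–Polyak conjugate gradient method. *RAIRO-Oper. Res.* **50** (2016) 567–574.

[3] Y.H. Dai, Convergence properties of the BFGS algorithm. *SIAM J. Optim.* **13** (2002) 693–701.

[4] Y.H. Dai, A perfect example for the BFGS method. *Math. Program.* **138** (2013) 501–530.

[5] Y.H. Dai and L.Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods. *Appl. Math. Optim.* **43** (2001) 87–101.

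[6] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. Preprint arXiv:2609.09686 (2026).

[7] J.C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* **2** (1992) 21–42.

[8] L. Grippo and S. Lucidi, A globally convergent version of the Polak–Ribière conjugate gradient method. *Math. Program.* **78** (1997) 375–391.

[9] W.W. Hager and H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search. *SIAM J. Optim.* **16** (2005) 170–192.

[10] M.R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* **49** (1952) 409–436.

[11] Y. Liu and C. Storey, Efficient generalized conjugate gradient algorithms, Part 1: Theory. *J. Optim. Theory Appl.* **69** (1991) 129–137.

[12] W.F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions. *Math. Program.* **99** (2004) 49–61.

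[13] E. Polak and G. Ribière, Note sur la convergence de méthodes de directions conjuguées. *Rev. Française Informat. Recherche Opérationnelle* **3** (1969) 35–43.

[14] B.T. Polyak, The conjugate gradient method in extreme problems. *USSR Comp. Math. Math. Phys.* **9** (1969) 94–112.

[15] M.J.D. Powell, Restart procedures for the conjugate gradient method. *Math. Program.* **12** (1977) 241–254.

[16] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in Numerical Analysis (Dundee, 1983). Vol. 1066 of *Lecture Notes in Math.* Springer, Berlin (1984) 122–141.

[17] M.J.D. Powell, On the convergence of the DFP algorithm for unconstrained optimization when there are only two variables. *Math. Program.* **87** (2000) 281–301.

[18] D.F. Shanno, Conjugate gradient methods with inexact searches. *Math. Oper. Res.* **3** (1978) 244–256.

[19] G. Yu, L. Guan and G. Li, Global convergence of modified Polak–Ribière–Polyak conjugate gradient methods with sufficient descent property. *J. Ind. Manag. Optim.* **4** (2008) 565–579.

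[20] L. Zhang, W. Zhou and D.H. Li, A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence. *IMA J. Numer. Anal.* **26** (2006) 629–640.
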